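# LIMIT POINTS OF A DISTRIBUTED ROBBINS-MONRO ALGORITHM WITH SMOOTH INCREMENTS AND POSSIBLY DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Bianchi, Fort, Hachem and Jakubowicz [4] places the limit points of a decentralized Robbins-Monro algorithm in a set that contains every root of the mean field, stable or not. We reduce this set without assuming that the noise excites an unstable direction. Throughout, observations are i.i.d. in time and increments are smooth in the parameter. For pairwise gossip among at least four independent sensors, with power-law steps, we give an explicit condition that a limit must almost surely satisfy, whatever the initial value. For analytic increments and hyperbolic roots the condition is exact: every root that satisfies it is reached with positive probability from a suitable start. For general doubly stochastic gossip and Robbins-Monro steps, we exclude roots by a Lie bracket condition. The results are applied to Maximum Likelihood estimation.

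## 1. INTRODUCTION

Stochastic approximation solves an equation $h(\theta)=0$ from noisy evaluations $H(\theta;X)$ of $h$. When there are several solutions, one wants to know which of them the algorithm can return. In Maximum Likelihood (ML) estimation, for instance, the solutions include the saddle points of the Kullback-Leibler divergence as well as its minimizers.

We consider the decentralized algorithm of [14], in which $N$ nodes alternate local updates and gossip averaging [5]. According to Theorem 1 of [4], developed further in [3], the nodes reach a consensus and approach a connected component of $\mathcal L=\{\nabla V^Th=0\}$, where $V$ is a Lyapunov function. All roots of $h$ belong to $\mathcal L$.

Two kinds of results exclude unstable roots. The first assumes that the noise has a nondegenerate component in an unstable direction. See [2, 6, 11, 13] for centralized algorithms and [17, 18] for networks, [17] being the closest to our setting. The second discards a null set of initial values [7, 10]. Neither decides whether a root is avoided from every initial value when the unstable component of the noise vanishes there, as it does in singular statistical models or with exact gradients. Convergence to a single point of a continuum of roots is a separate question [12], which we do not treat.

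This paper sharpens the conclusion of [4] for i.i.d. observations and smooth increments. First, for pairwise gossip among $N\ge4$ independent sensors with power-law steps, an unstable root can be a limit only in the presence of an explicit affine obstruction. The observations may even be deterministic. Second, for analytic increments and hyperbolic roots, this obstruction does make the root attainable. Finally, for general networks and steps, excitation can be replaced by a bracket condition of Hörmander type [9]. To our knowledge, the last result is new even for $N=1$. The classical excitation theorems do not need smoothness of $H(\cdot\,;x)$, so our results do not contain them.

Section 2 gives the model and Section 3 the results. ML estimation is treated in Section 4, and the proofs are in Section 5.

## 2. ALGORITHM DESCRIPTION AND ASSUMPTIONS

### 2.1. Algorithm

Node $i$ holds $\theta_{n,i}\in\mathbb R^d$ and receives the observation $X_{n,i}$. An iteration has two parts.

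`[Local step]` $\quad\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nH_i(\theta_{n-1,i};X_{n,i})$.

`[Gossip step]` $\quad\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}$.

We stack the local quantities into $\boldsymbol\theta_n$, $X_n$ and $H$, and let an $N\times N$ matrix $W$ act on $\mathbb R^{dN}$ as $W\otimes I_d$. Then
$$\boldsymbol\theta_n=W_n\big(\boldsymbol\theta_{n-1}+\gamma_nH(\boldsymbol\theta_{n-1};X_n)\big).\tag{1}$$
Write $J=\mathbb 1\mathbb 1^T/N$, $J^\perp=I-J$ and $\langle\boldsymbol\theta\rangle=N^{-1}\sum_i\theta_i$.

### 2.2. Model Assumptions

**A1** a) The matrices $W_n$ are i.i.d. and doubly stochastic, and $\rho:=\|\mathbb E[W_1^TJ^\perp W_1]\|<1$.
b) The $X_n$ are i.i.d. copies of a variable $X=(X^1,\dots,X^N)$. The initial value and the sequences $(W_n)$, $(X_n)$ are independent.

**A2** The steps are deterministic and positive, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

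**A3** $H$ is measurable, each $H(\cdot\,;x)$ is $C^\infty$, and $\mathbb E\|H(\cdot\,;X)\|^2_{C^k(K)}<\infty$ for every $k$ and every compact set $K$.

The condition on $\rho$ is that of [3]. For pairwise gossip it coincides with the condition on $\mathbb EW_1$ in [4]. In general the latter does not ensure consensus, since uniformly random permutation matrices satisfy it.

## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

Set $h_i=\mathbb EH_i(\cdot\,;X^i)$ and $h=N^{-1}\sum_ih_i$. For a bounded measurable function $g$, set $H^g=\mathbb E[g(X)H(\cdot\,;X)]$.

Let $\theta^\star$ be a root of $h$ and $A=Dh(\theta^\star)$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with positive real part. The root is *hyperbolic* if no eigenvalue lies on the imaginary axis.

Let $F$ be the smallest subspace of $\mathbb R^d$ such that, with probability one (w.p.1),
$$D^jH_i(\theta^\star;X^i)[F,\dots,F]\subset F\qquad\text{for all }i\text{ and all }j\ge0.\tag{2}$$
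For $j=0$ this means $H_i(\theta^\star;X^i)\in F$. When the increments are analytic, $\theta^\star+F$ is the smallest affine subspace through $\theta^\star$ that all local steps preserve.

We call the root *shielded* if, w.p.1 and for every $i$, the map
$$w\in F\ \longmapsto\ \Pi\big(H_i(\theta^\star+w;X^i)-h_i(\theta^\star)-Aw\big)\tag{3}$$
has zero Taylor series at $0$. Otherwise it is *exposed*. A root with $\Pi=0$ is shielded. An unstable root is shielded only when, along $\theta^\star+F$ and to infinite order, the unstable components of the increments are deterministic and affine, with the same slope at every node.

### 3.2. Convergence result

Stability comes from the following part of the conditions in [4].

**A4** a) There is a function $V\ge0$ with Lipschitz gradient and compact sublevel sets such that $\nabla V^Th\le0$.
b) For some $C$ and all $\boldsymbol\theta$,
$$\mathbb E|H(\boldsymbol\theta;X)|^2\le C\big(1+V(\langle\boldsymbol\theta\rangle)+|J^\perp\boldsymbol\theta|^2\big),\qquad|\mathbb E\langle H(\boldsymbol\theta;X)\rangle-h(\langle\boldsymbol\theta\rangle)|\le C|J^\perp\boldsymbol\theta|.$$

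The main theorem covers the pairwise gossip model used in Section 4 of [4]. With $(c_i)$ the canonical basis of $\mathbb R^N$, the *edge matrix* of $e=\{i,j\}$ is the projector $P_e=I-\frac12(c_i-c_j)(c_i-c_j)^T$.

**A5** a) $N\ge4$, and $\mathbb P(W_1=P_e)>0$ for every edge $e$ of some connected graph on the nodes.
b) $X^1,\dots,X^N$ are independent.
c) $\gamma_n=\gamma_\star(n+n_0)^{-a}$, with $\gamma_\star>0$, $a\in(1/2,1]$ and $n_0\in\mathbb N$.

**Theorem 1** *Assume **A1**–**A5**.*

*(a) For any initial distribution, w.p.1, $J^\perp\boldsymbol\theta_n\to0$ and $\langle\boldsymbol\theta_n\rangle$ converges to a connected component of $\mathcal L$. W.p.1, if it converges to a point, that point is a shielded root. In particular, when $\mathcal L$ is finite, all nodes converge w.p.1 to a common shielded root.*

*(b) Suppose that each $H_i(\cdot\,;x)$ is real analytic. Let $\theta^\star$ be a hyperbolic shielded root and $\boldsymbol\theta_0=\mathbb 1\otimes\theta^\star$. Then $\mathbb P(\boldsymbol\theta_n\to\mathbb 1\otimes\theta^\star)$ tends to one as $n_0\to\infty$.*

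For other networks, let $\mathfrak h$ be the Lie algebra generated by the vector fields $z\mapsto\langle H^g(\mathbb 1\otimes z)\rangle$ on $\mathbb R^d$, with $g$ bounded.

**Theorem 2** *Assume **A1**–**A4**, with any $N\ge1$ and any initial distribution. W.p.1, $J^\perp\boldsymbol\theta_n\to0$ and $\langle\boldsymbol\theta_n\rangle$ converges to a connected component of $\mathcal L$. W.p.1, if it converges to a point, that point is a root $\theta^\star$ with $\Pi Y(\theta^\star)=0$ for all $Y\in\mathfrak h$.*

The usual excitation condition corresponds to using only the generators of $\mathfrak h$. Both exclusions follow from a local property, which we prove without **A4**:

$(\star)$ *There is a ball $\mathcal U$ centered at $\mathbb 1\otimes\theta^\star$ such that, w.p.1, $\boldsymbol\theta_n\notin\mathcal U$ infinitely often.*

## 4. APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION

Take $H_i(\theta;x)=\nabla_\theta\log f_i(x;\theta)$, where the densities $f_i$ are positive, analytic in $\theta$, and satisfy $\int\nabla_\theta f_i\,dx=0$. Suppose that each $X^i$ has a positive density and that $h=-\nabla V/N$, with $V$ the Kullback-Leibler divergence.

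**Corollary 1** *In this setting, a stationary point $\theta^\star$ of $V$ is shielded if and only if there is a subspace $G$ such that*

*(i) w.p.1, all scores $H_i(\theta;X^i)$ with $\theta\in\theta^\star+G$ lie in $G$;*

*(ii) $\nabla^2V(\theta^\star)$ is positive semidefinite on $G$.*

*Proof.* If $G$ exists, then $F\subset G$. The symmetric matrix $A$ preserves $F$ and is negative semidefinite there. Hence $\Pi F=0$ and (3) vanishes.

Conversely, let $\theta^\star$ be shielded. For $\theta\in\theta^\star+F$, the function $\Pi H_i(\theta;\cdot)$ is constant almost everywhere. Its mean under $f_i(\cdot\,;\theta)$ is zero, so it vanishes. Thus $F\cap\ker\Pi$ satisfies (2), which gives $F\subset\ker\Pi$. Take $G=F$. ∎

Under **A1**–**A5**, a nondegenerate saddle point can therefore be returned only if it locally minimizes $V$ on an affine subspace that no score leaves.

**Degenerate noise.** Let $\theta=(p,q)$, and let each sensor use the model $\mathcal N\big((p,q^2,p^2q),I_3\big)$, with true parameter $(0,1)$. At the origin $A=\mathrm{diag}(-1,2)$, and the score of an observation $x\in\mathbb R^3$ is $(x_1,0)$. There is no noise in the unstable direction. However, $F$ contains the first axis, and the second component of the score at $(p,0)$ is $p^2x_3$. The origin is exposed, so $(\star)$ holds under **A1** and **A5**.

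**Comments on the Network Model.** Gossip alone can exclude a root. In the general model (1), take $d=1$ and noiseless increments $H_i(\theta)=\beta_i+\mu_i\theta$ near $0$, with $\sum\beta_i=0$ and $\sum\mu_i>0$. The origin is exposed exactly when some $\beta_i$ is nonzero and the $\mu_i$ are not all equal. The network then avoids it from every initial value, whereas the centralized recursion started at $0$ stays there.

For $N=2$, pairwise gossip is the centralized recursion, so Theorem 1 fails. We leave the case $N=3$ open.

## 5. PROOFS

We *truncate* the model by multiplying each $H_i(\cdot\,;x)$ by a smooth compactly supported function equal to one on a large ball. This does not change a trajectory while it stays in that ball. The lemmas below concern the truncated model.

Let $t_n=\sum_{l\le n}\gamma_l$, and let $\Psi_{n,m}$ be the random map $\boldsymbol\theta_n\mapsto\boldsymbol\theta_m$. Let $\varphi_s$ be the flow of $h$, and $\Phi_s(\boldsymbol\theta)=\mathbb 1\otimes\varphi_s(\langle\boldsymbol\theta\rangle)$. Vector fields act on functions as derivations, and $T^*f=f\circ T$.

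### 5.1. Approximation by the mean flow, and stability

We need a differentiable version of the ODE method [2].

**Lemma 1** *W.p.1, for all $k$, all closed balls $K$ and all $0<s<s'$,*
$$\sup\big\{\|\Psi_{n,m}-\Phi_{t_m-t_n}\|_{C^k(K)}:\ s\le t_m-t_n\le s'\big\}\to0\qquad(n\to\infty).$$

*Proof.* Let $Z_l=\|H(\cdot\,;X_l)\|_{C^{k+1}}$. The series $\sum\gamma_l(Z_l-\mathbb EZ_1)$ converges w.p.1. Hence, uniformly in $m$,
$$\textstyle\sum_{n<l\le m}\gamma_lZ_l=(t_m-t_n)\,\mathbb EZ_1+o(1).\tag{4}$$
Since $\|W_l\|\le1$, the chain rule and Gronwall's lemma bound $\Psi_{n,m}$ in $C^{k+1}(K)$ for $t_m-t_n\le s'$. By interpolation it suffices to prove uniform convergence.

Put $\Delta_m=\sum_{j\le m}\gamma_j\|J^\perp W_m\cdots W_j\|$. We have $\mathbb E\|J^\perp W_m\cdots W_j\|^2\le N\rho^{m-j+1}$. Young's convolution inequality gives $\sum\mathbb E\Delta_m^2<\infty$, so $\Delta_m\to0$ w.p.1.

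Consider a trajectory started in $K$ at time $n$, and fix $\eta>0$. If $\eta\le t_m-t_n\le s'$, take the largest $l$ with $t_m-t_l\ge\eta$. Then $\|J^\perp W_m\cdots W_{l+1}\|\le\Delta_m/\eta$, and (4) gives
$$|J^\perp\boldsymbol\theta_m|\le C\Delta_m/\eta+C\eta+o(1).$$
As $\eta$ is arbitrary, the disagreement tends to zero uniformly outside any initial part of positive duration. Thus $z_l=\langle\boldsymbol\theta_l\rangle$ satisfies
$$z_m=z_n+\textstyle\sum_{n<l\le m}\gamma_l\langle H(\mathbb 1\otimes z_{l-1};X_l)\rangle+o(1).$$
W.p.1, the series $\sum\gamma_l(\langle H(\mathbb 1\otimes z;X_l)\rangle-h(z))$ converges for every rational $z$. Cut the window into pieces of duration about $\eta$. On each piece, replace $z_{l-1}$ by one point of a finite rational $\eta$-net. By (4), the last sum differs from $\sum\gamma_lh(z_{l-1})$ by $O(\eta)+o(1)$. Gronwall's lemma completes the proof. ∎

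We now prove the first assertion of both theorems. Let $u_n=|J^\perp\boldsymbol\theta_n|$, $v_n=V(\langle\boldsymbol\theta_n\rangle)$ and $U_n=v_n+u_n^2$. Write $\mathbb E_{n-1}$ for expectation given the past. By **A1** and **A4**,
$$\mathbb E_{n-1}u_n^2\le\tfrac{1+\rho}2u_{n-1}^2+C\gamma_n^2(1+U_{n-1}),$$
$$\mathbb E_{n-1}v_n\le v_{n-1}+C\gamma_n|\nabla V(\langle\boldsymbol\theta_{n-1}\rangle)|\,u_{n-1}+C\gamma_n^2(1+U_{n-1}).$$
A nonnegative function with Lipschitz gradient satisfies $|\nabla V|^2\le CV$. Therefore
$$\mathbb E_{n-1}U_n\le(1+C\gamma_n^2)U_{n-1}+C\gamma_n^2-\tfrac{1-\rho}4u_{n-1}^2.$$
By the Robbins-Siegmund theorem [15], this inequality and $\sum\gamma_n^2<\infty$ imply that $U_n$ converges and $\sum u_n^2<\infty$, w.p.1. So $u_n\to0$, $v_n$ converges, and the trajectory is bounded.

Apply Lemma 1 with a sufficiently large integer truncation radius. The set of limit points of $\langle\boldsymbol\theta_n\rangle$ is forward invariant under $\varphi$. Since $V$ is constant on this set, it lies in $\mathcal L$. It is connected because $\gamma_nZ_n\to0$. If it is a single point, that point is a root.

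It remains to prove $(\star)$ at each excluded root, and Theorem 1(b). Indeed, the excluded roots are covered by the interiors of countably many of the balls in $(\star)$. From now on $\theta^\star=0$.

### 5.2. Trapped trajectories

The next lemma is a nonautonomous form of the graph transform [8].

**Lemma 2** *Let $\Pi\ne0$ and $k\ge1$. There are a neighborhood $\mathcal U_0$ of $0$, a $C^k$ map $\psi:\mathbb R^{dN}\to\operatorname{ran}\Pi$ with $D\psi(0)=\Pi\langle\cdot\rangle$, and random maps $\psi_n$ with the following properties. W.p.1, $\|\psi_n-\psi\|_{C^k}\to0$. W.p.1, for $n$ large, $\psi_n(\boldsymbol\theta)=0$ whenever $\Psi_{n,m}(\boldsymbol\theta)\in\mathcal U_0$ for all $m\ge n$.*

*Proof.* Use coordinates $(p,q)$ for the splitting $\ker\Pi\langle\cdot\rangle\oplus(\mathbb 1\otimes\operatorname{ran}\Pi)$. In these coordinates $M=D\Phi_1(0)$ equals $\mathrm{diag}(M_-,M_+)$. Choose $\lambda>1$, $\eta>0$ and norms such that
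$$\|M_+^{-1}\|\le1/\lambda,\qquad\|M_-\|\le1+\eta,\qquad(1+3\eta)^{k+1}<\lambda-2\eta.$$
Take a smooth cutoff $\chi$ at a scale so small that $\chi\cdot(\Phi_1-M)$ has Lipschitz constant at most $\eta/2$. Let $\mathcal U_0=\{\chi=1\}$ and $T=M+\chi\cdot(\Phi_1-M)$.

Set $m_0=n$, and let $m_{j+1}$ be the first index $m$ with $t_m\ge t_{m_j}+1$. Put $T_j=M+\chi\cdot(\Psi_{m_j,m_{j+1}}-M)$. By Lemma 1, $\sup_j\|T_j-T\|_{C^{k+1}}\to0$. For large $n$, the components $(R_-,R_+)$ of $T_j-M$ are thus $\eta$-Lipschitz.

For a bounded 1-Lipschitz function $g$, define $\Gamma_jg(p)$ as the unique solution $q$ of
$$M_+q+R_+(p,q)=g\big(M_-p+R_-(p,q)\big).\tag{5}$$
It is bounded, with Lipschitz constant at most $(1+3\eta)/(\lambda-2\eta)<1$. If $(p',q')=T_j(p,q)$, then
$$|q'-g(p')|\ge(\lambda-2\eta)\,|q-\Gamma_jg(p)|.\tag{6}$$
In particular, $\Gamma_j$ is a contraction for the supremum norm. For smooth $g$ and $2\le r\le k+1$, differentiating (5) gives
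$$\|D^r\Gamma_jg\|\le\frac{(1+3\eta)^r}{\lambda-2\eta}\|D^rg\|+C_r,$$
where $C_r$ depends only on bounds for $T_j-M$ and for derivatives of lower order. By induction on $r$, the functions $\Gamma_0\cdots\Gamma_l0$ are bounded in $C^{k+1}$, uniformly in $l$ and in large $n$. They converge to a $C^k$ function $g_n$ as $l\to\infty$.

The same construction for $T$ gives a function $g_\infty$. It satisfies $g_\infty(0)=0$ and $Dg_\infty(0)=0$, because the transform associated with $T$ preserves these conditions. The contraction property gives $g_n\to g_\infty$ uniformly, hence in $C^k$. Set $\psi_n=q-g_n(p)$ and $\psi=q-g_\infty(p)$. Iterating (6) along an orbit that stays in $\mathcal U_0$ shows that $\psi_n$ vanishes at its starting point. ∎

Fix $n<m$ and a point $\xi$. A *copy* is a run started at $\xi$ at time $n$ in which the data $(W_l,X_l)_{n<l\le m}$ are replaced by other random data. These must be independent of the data after $m$, and their law must have a density at most $C$ with respect to the true law. After time $m$, all copies use the true data.

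**Lemma 3** *Let $\mathcal U\subset\mathcal U_0$ be a closed ball for which $(\star)$ fails. Then there are a point $\mathbb 1\otimes z\in\mathcal U$ and, along a subsequence of indices $n$, deterministic points $\xi_n\to\mathbb 1\otimes z$ with the following property. For any $m=m(n)>n$ and any fixed number of copies started at $\xi_n$, with $C$ fixed, the probability that $\psi_m$ vanishes at all their positions at time $m$ tends to one.*

*Proof.* Let $p_n(\xi)=\mathbb P(\Psi_{n,l}(\xi)\in\mathcal U\text{ for all }l\ge n)$. For some $n_1$, the event $\{\boldsymbol\theta_l\in\mathcal U\text{ for all }l\ge n_1\}$ has positive probability. Almost everywhere on it, $p_n(\boldsymbol\theta_n)\to1$ by Lévy's zero-one law, and $J^\perp\boldsymbol\theta_n\to0$ by Lemma 1. Take for $(\xi_n)$ a convergent subsequence of one such realization. A copy ever leaves $\mathcal U$ with probability at most $C(1-p_n(\xi_n))$. Now apply Lemma 2. ∎

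This use of the zero-one law is customary in nonconvergence proofs [2, 11]. We exploit it by taking finite differences of $\psi_m$ across copies.

### 5.3. Proof of Theorem 2

Suppose that $\Pi Y(0)\ne0$ for some $Y\in\mathfrak h$, built from brackets of length at most $k$. Let $\bar\psi(z)=\psi(\mathbb 1\otimes z)$, so that $Y\bar\psi(0)\ne0$.

Expand $Y$ into products of $h$ and of generators with $\mathbb Eg=0$. Products that begin with $h$ vanish at $0$. Hence $Y_1h^{j_1}\cdots Y_rh^{j_r}\bar\psi(0)\ne0$ for some generators $Y_l$ with centered weights $g_l$. This quantity is a derivative at $s=0$, $z=0$ of
$$Y_1\varphi_{s_1}^*\cdots Y_r\varphi_{s_r}^*\bar\psi(z).\tag{7}$$
We can therefore fix positive $s_1,\dots,s_r$ and a closed ball $\mathcal U\subset\mathcal U_0$ such that (7) is nonzero whenever $\mathbb 1\otimes z\in\mathcal U$. Suppose that $(\star)$ fails for $\mathcal U$, and take $z$ and $\xi_n$ from Lemma 3.

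Let $n_1=n+1$, let $n_{l+1}$ be the first index with $t_{n_{l+1}}\ge t_{n_l}+s_l$, and let $m=n_{r+1}$. Draw fresh observations $X'_1,\dots,X'_r$. At each index $n_l$, $l\le r$, replace the local step by
$$\boldsymbol\theta\mapsto\boldsymbol\theta+\gamma_{n_l}H(\boldsymbol\theta;X'_l)+\tau_l\big(H(\boldsymbol\theta;X_{n_l})-H(\boldsymbol\theta;X'_l)\big).$$
Call $\Theta_n(\tau)$ the resulting position at time $m$. The $2^r$ corners of the box $\prod_l[0,\gamma_{n_l}]$ give copies with $C=1$. So the mixed difference of $\psi_m\circ\Theta_n$ over this box vanishes with probability tending to one.

Divided by the volume of the box, this difference is the mean of $\partial_{\tau_1}\cdots\partial_{\tau_r}(\psi_m\circ\Theta_n)$ over the box. By Lemmas 1 and 2, it equals
$$\hat Y_1\varphi_{s_1}^*\cdots\hat Y_r\varphi_{s_r}^*\bar\psi(z)+o_{\mathbb P}(1),\qquad\hat Y_l=\langle H(\mathbb 1\otimes\cdot\,;X_{n_l})-H(\mathbb 1\otimes\cdot\,;X'_l)\rangle.$$
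The law of the first term does not depend on $n$, so this term is zero w.p.1. Multiplying it by $\prod_lg_l(X_{n_l})$ and taking expectations shows that (7) is zero, a contradiction. ∎

### 5.4. Differences created by the gossip step

Assume **A5**, and let $P,Q$ denote edge matrices of the graph. We compare runs of equal length, as in the theory of accessibility at a fixed time [16].

Put $\varepsilon_n=1/(n+n_0)$ and $\kappa=\lim\varepsilon_n/\gamma_n$. Thus $\kappa=0$ unless $a=1$. On smooth functions of $(\gamma,\varepsilon,\boldsymbol\theta)$, define
$$L_xf(\gamma,\varepsilon,\boldsymbol\theta)=f\Big(\frac{\gamma}{(1+\varepsilon)^{a}},\ \frac{\varepsilon}{1+\varepsilon},\ \boldsymbol\theta+\gamma H_x(\boldsymbol\theta)\Big),\qquad H_x=H(\cdot\,;x).$$
The first two arguments send $(\gamma_n,\varepsilon_n)$ to $(\gamma_{n+1},\varepsilon_{n+1})$. If $f$ depends only on $\boldsymbol\theta$, then
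$$L_{x_1}P_1^*\cdots L_{x_\ell}P_\ell^*f\,(\gamma_{n+1},\varepsilon_{n+1},\xi)\tag{8}$$
is the value of $f$ after $\ell$ iterations from $\xi$ at time $n$, with data $(P_l,x_l)$.

Let $\mathcal I_r$ be the space of smooth functions vanishing to order $r$ at $\gamma=\varepsilon=0$. The *leading term* of $f\in\mathcal I_r$ is $f_0=\lim\gamma_n^{-r}f(\gamma_n,\varepsilon_n,\cdot)$. An operator $B$ has *order* $j$ and *symbol* $\sigma$ if, for every $r$ and every $f\in\mathcal I_r$, the function $Bf$ lies in $\mathcal I_{r+j}$ and has leading term $\sigma f_0$.

The operator $L_x-1$ maps $\mathcal I_r$ into $\mathcal I_{r+1}$. For $p+q=r$ and $\phi=\phi(\boldsymbol\theta)$,
$$(L_x-1)(\gamma^p\varepsilon^q\phi)=\gamma^p\varepsilon^q\big(\gamma H_x\phi-(ap+q)\varepsilon\phi\big)\quad\bmod\mathcal I_{r+2}.$$
Since $\kappa(ap+q)=\kappa r$, the leading term of $(L_x-1)f$ is $(H_x-r\kappa)f_0$.

We define *tests* by three rules, always using fresh observation variables.

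1. The identity and $L_xP^*$ are tests of order $0$, with symbols $1$ and $P^*$.
2. A product of tests is a test. Orders add and symbols multiply.
3. If $B$ is a test of order $j$ and symbol $\sigma$, the following is a test:
$$B'=L_yP^*\big(L_xP^*\,B\,L_{y'}Q^*-B\,L_{y'}Q^*\,L_{x'}Q^*\big).$$

Since $P$ and $Q$ are projectors, $B'$ is unchanged when $L_x$ and $L_{x'}$ are replaced by $L_x-1$ and $L_{x'}-1$. On $\mathcal I_r$ the two terms in $r\kappa$ cancel. So $B'$ has order $j+1$ and symbol
$$P^*(H_x-j\kappa)P^*\sigma Q^*-P^*\sigma Q^*H_{x'}Q^*.\tag{9}$$
Every test is a linear combination of words as in (8). These words have a common length, and no variable is repeated within a word.

An *averaged symbol* is obtained by substituting independent observations for the variables, multiplying by a bounded weight in each of them, and taking the expectation. It is well defined because symbols are affine in each $H_x$. Let $\mathcal A$ be the span of the averaged symbols. It is an algebra.

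Let $\delta$ be evaluation at $0$, let $\partial_v$ be the derivative at $0$ in direction $v$, and put $\mathcal M=\{\delta S:S\in\mathcal A\}$. The elements of $\mathcal M$ are distributions supported at $0$, and $\mathcal M\mathcal A\subset\mathcal M$.

**Lemma 4** *For every edge matrix $Q$ and bounded $g$, we have $\mathcal M\,Q^*H^gQ^*\subset\mathcal M$.*

*Proof.* By linearity, assume $\mathbb Eg=1$. Let $v=\mathbb EH(0;X)$, so that $\langle v\rangle=0$. Averaging (9) and using $\delta P^*=\delta$, we get
$$\partial_{Pv}\,SQ^*-\delta SQ^*H^gQ^*\in\mathcal M\qquad(S\in\mathcal A).\tag{10}$$
Take $g=1$ and $S=R^*$, with $R$ a product of edge matrices. Then $\partial_{QRPv}-\partial_{Qv}\in\mathcal M$. By connectivity we can let $R\to J$, and then $QRPv\to0$. The directional derivatives in $\mathcal M$ form a finite-dimensional space, so $\partial_{Qv}\in\mathcal M$.

This holds for every edge matrix, in particular for $P$. The first term of (10) therefore lies in $\mathcal M$, and so does the second. ∎

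### 5.5. Exposed roots

**Lemma 5** *If $0$ is exposed, then $\partial_v\in\mathcal M$ for some $v$ with $\Pi\langle v\rangle\ne0$.*

*Proof.* For an edge $e$, let $R_e=\operatorname{ran}P_e\subset\mathbb R^N$ and $U_e=R_e\cap\mathbb 1^\perp$. View $\mathcal M_e=\mathcal MP_e^*$ as a space of distributions on $R_e\otimes\mathbb R^d$. Let $\mathfrak g_e$ be the Lie algebra of formal vector fields $Y$ at $0$ on this space such that $\mathcal M_eY\subset\mathcal M_e$. By Lemma 4, it contains every $P_eH^g$.

Since $\delta\in\mathcal M_e$, it suffices to find $Y\in\mathfrak g_e$ with $\Pi\langle Y(0)\rangle\neq0$. We generate fields from linear fields and shears, a device familiar from [1].

*Step 1: linear fields.* Let $e,e'$ be adjacent edges. Then $P_{e'}:R_e\to R_{e'}$ is an isomorphism which fixes $\mathbb 1$ and maps $U_e$ onto $U_{e'}$. It pushes $\mathcal M_e$ injectively into $\mathcal M_{e'}$ and preserves the order of distributions. The same holds with $e$ and $e'$ exchanged. Counting dimensions up to each order shows that these maps are onto. Hence $P_{e'}$ transports $\mathfrak g_e$ onto $\mathfrak g_{e'}$.

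Write $e=\{i,j\}$ and $e'=\{i,l\}$. On $R_e$ we have $P_eP_{e'}=I-\frac34\pi_u$, where $\pi_u$ is the orthogonal projector on $u=(c_i+c_j)/2-c_l$. This map multiplies a distribution having $r$ derivatives along $u\otimes\mathbb R^d$ by $4^{-r}$. The linear vector field $\pi_u$ multiplies it by $r$. On distributions of bounded order, the second operator is thus a polynomial in the first. So $\pi_u\in\mathfrak g_e$.

For a connected set of nodes $\mathcal C\supset e$, let $U_e^{\mathcal C}$ consist of the vectors of $U_e$ supported in $\mathcal C$. Its orthogonal complement in $R_e$ consists of the vectors constant on $\mathcal C$. We claim that $\mathfrak g_e$ contains $\mathfrak{gl}(U_e^{\mathcal C})$, extended by zero on this complement. By transport, the claim does not depend on the edge $e$ inside $\mathcal C$. We have just proved it for $|\mathcal C|=3$.

To add a node $l$ adjacent to $i\in\mathcal C$, choose $e=\{i,j\}\subset\mathcal C$. The vector $u$ above is neither in $U_e^{\mathcal C}$ nor orthogonal to it. Decompose $U_e^{\mathcal C\cup\{l\}}$ into $U_e^{\mathcal C}$ and an orthogonal line. Both off-diagonal blocks of $\pi_u$ are then nonzero. Brackets with the identity of $U_e^{\mathcal C}$ separate these two blocks. Brackets with $\mathfrak{gl}(U_e^{\mathcal C})$ give all off-diagonal matrices, and the brackets of those give the last diagonal entry. This proves the claim, and hence $\mathfrak{gl}(U_e)\subset\mathfrak g_e$.

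*Step 2: directions of disagreement.* Let $\mathcal F$ be the space of formal maps $y:\mathbb R^d\to\mathbb R^d$ such that the field $u\otimes y(\langle\boldsymbol\theta\rangle)$ lies in $\mathfrak g_e$ for all $u\in U_e$. By Step 1, it is enough to check one nonzero $u$, and $\mathcal F$ does not depend on $e$. We show that $F'=\{y(0):y\in\mathcal F\}$ contains $F$.

On $R_e$ the nodes form $N-1\ge3$ blocks $\alpha$. The pair $e$ has weight $\omega_\alpha=2/N$, and each other node has weight $1/N$. Call $Y=P_eH^g$ *basic* if $g=1$ or if $g$ is a centered function of one $X^i$. Its component $Y_\alpha$ depends only on $\theta_\alpha$.

- If $g$ is centered, **A5**b) shows that all components but one vanish. The remaining one is $H_i^g$ or $H_i^g/2$.
- If $g=1$, then $\sum\omega_\alpha Y_\alpha=h$. Moreover, each $h_i$ is an affine combination of such components, as $e$ varies. This is clear if some edge misses $i$. Otherwise the graph is a star with center $i$, and both $h_j$ and $(h_i+h_j)/2$ are components for any $j\ne i$.

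Take a basis $(u^l)$ of $U_e$ and write $\boldsymbol\theta=\mathbb 1\otimes z+\sum_lu^l\otimes w_l$, where $w_l=\sum_\alpha b^l_\alpha\theta_\alpha$. The Euler fields $w_l\partial_{w_l}$ lie in $\mathfrak g_e$. Hence $\mathfrak g_e$ contains the multihomogeneous parts in $(w_l)$ of its elements. Indeed, up to any fixed order, each such part is obtained by applying a polynomial in the brackets with the Euler fields.

For a basic field $Y$ and $j\ge0$, one of these parts is, up to a constant, the shear
$$\textstyle\sum_\alpha b^2_\alpha(u^1_\alpha)^j\,D^jY_\alpha(z)[w_1,\dots,w_1]\ \partial_{w_2}.$$
Bracket it $j$ times with fields $y(z)\partial_{w_1}$, $y\in\mathcal F$. This gives
$$\textstyle\sum_\alpha\nu_\alpha D^jY_\alpha(0)[F',\dots,F']\subset F'\tag{11}$$
for $\nu_\alpha=b_\alpha u_\alpha^j$. As the basis is arbitrary, $u$ is any nonzero vector of $U_e$, and $b$ is any vector with $\sum b_\alpha=\sum b_\alpha u_\alpha=0$.

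Let $\lambda$ be orthogonal to all these vectors $\nu$. Then $(\lambda_\alpha u_\alpha^j)_\alpha\in\operatorname{span}\{\mathbb 1,u\}$ for every nonzero $u\in U_e$. Taking $u$ equal to $1$ on two prescribed blocks shows that $\lambda$ is constant. For $j\ge2$, take $u$ equal to $1$ on the pair, $-2$ on one other block, and $0$ elsewhere. This gives $(-2)^j\lambda=-2\lambda$, so $\lambda=0$. Thus (11) holds for all $\nu$ when $j\ge2$, and for all $\nu$ with zero sum when $j\le1$.

For centered $g$, it follows that (11) holds for all $\nu$ and $j$. For $g=1$ and $j\le1$, we need one more vector $\nu$, with nonzero sum. For $j=0$, take $\nu=\omega$, since $h(0)=0$. For $j=1$, bracket $y(z)\partial_{w_1}$ with the part of $Y$ of multidegree zero. This gives
$$\textstyle\sum_\alpha b^1_\alpha u^1_\alpha\,DY_\alpha\,y-Dy\,h\in\mathcal F.$$
The last term vanishes at $0$, and $\sum b^1_\alpha u^1_\alpha=1$, as required.

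Consequently $F'$ is stable under every $D^jH_i^g(0)$. Since $g$ is arbitrary, $F'$ satisfies (2), and $F\subset F'$.

*Step 3: effect on the average.* Suppose that $\Pi\langle Y(0)\rangle=0$ for all $e$ and all $Y\in\mathfrak g_e$. Bracket a basic field successively with $u^1\otimes y_1,\dots,u^j\otimes y_j$, where now the $u^l\in U_e$ are arbitrary and $y_l\in\mathcal F$. These fields have zero average and depend only on $z$. We obtain
$$\textstyle\Pi\sum_\alpha\omega_\alpha u^1_\alpha\cdots u^j_\alpha\,D^jY_\alpha(0)[F,\dots,F]=0\qquad(j\ge0).$$
For $j\ge2$, choose supports that meet in a single block $\alpha$. This gives $\Pi D^jY_\alpha(0)=0$ on $F$. For $j=1$, the maps $\Pi DY_\alpha(0)$ all agree on $F$.

For centered $g$, only one component can be nonzero, so $\Pi D^jH_i^g(0)=0$ on $F$ for every $j\ge0$. For $g=1$, the common value at $j=1$ is $\Pi A$. Passing to affine combinations gives $\Pi Dh_i(0)=\Pi A$ on $F$, and $\Pi D^jh_i(0)=0$ on $F$ for $j\ge2$. All Taylor coefficients of (3) therefore vanish w.p.1, and the root is shielded. ∎

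### 5.6. Proof of Theorem 1

*(a)* Let $0$ be exposed. By Lemma 5, there is $S\in\mathcal A$ with $\delta S=\partial_v$ and $\Pi\langle v\rangle\ne0$. Only finitely many tests enter $S$. Take $k$ larger than their orders, and $\psi$ from Lemma 2. Then $S\psi(0)=\Pi\langle v\rangle\neq0$, so $S\psi$ does not vanish on some closed ball $\mathcal U\subset\mathcal U_0$. Suppose that $(\star)$ fails for $\mathcal U$, and take $z$ and $\xi_n$ from Lemma 3.

Let $B$ be one of these tests, with length $\ell$, order $j$ and symbol $\sigma$. Substitute fresh independent observations for its variables. Each word of $B$ defines a copy, with $C=(\min_e\mathbb P(W_1=P_e))^{-\ell}$. By (8) and Lemma 3, the quantity
$$\gamma_{n+1}^{-j}\,B\psi_{n+\ell}(\gamma_{n+1},\varepsilon_{n+1},\xi_n)\tag{12}$$
vanishes with probability tending to one. (For $\ell=0$ the proof of Lemma 3 applies unchanged.)

On the other hand, for fixed observations, $Bf$ is a linear combination of compositions of $f$ with smooth maps. Taylor's formula in $(\gamma,\varepsilon)$ gives, locally uniformly,
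$$|\gamma_n^{-j}Bf(\gamma_n,\varepsilon_n,\cdot)-\sigma f|\le o(1)\,\|f\|_{C^{j+1}},$$
the norm being taken on a larger compact set. This holds for smooth $f$, and by density for $f\in C^{j+1}$. Since $\psi_n\to\psi$ in $C^k$, (12) converges w.p.1 to $\sigma\psi(\mathbb 1\otimes z)$, which must be zero w.p.1. Averaging and summing over the tests gives $S\psi(\mathbb 1\otimes z)=0$, a contradiction.

*(b)* By analyticity, w.p.1, each $H_i(\cdot\,;X^i)$ maps $F$ into $F$ and (3) vanishes on all of $F$. Starting from $0$, the untruncated algorithm thus satisfies
$$\boldsymbol\theta_n\in F^N,\qquad\Pi\langle\boldsymbol\theta_n\rangle=(I+\gamma_nA)\,\Pi\langle\boldsymbol\theta_{n-1}\rangle=0.$$
So $\langle\boldsymbol\theta_n\rangle$ stays in $G=F\cap\ker\Pi$. The field $h$ preserves $G$. By hyperbolicity, all eigenvalues of $A$ on $G$ have negative real part. Hence there are a norm $|\cdot|_*$ on $G$ and constants $c,r>0$ such that $|\varphi_s(z)|_*\le e^{-cs}|z|_*$ and $|\mathbb 1\otimes z|\le1/2$ whenever $|z|_*\le r$ and $s\ge0$.

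Truncate outside the ball of radius $3$, and fix $s>0$ with $2s\,\mathbb EZ_1\le1$. Divide time into consecutive windows of duration $s+o(1)$, each at least $s$. Increasing $n_0$ amounts to starting a fixed algorithm at a later index. So, for any $\eta>0$, the following holds with probability tending to one: on every window, the sum in (4) is at most $1$ and the error in Lemma 1 on the unit ball is at most $\eta$.

For small $\eta$, induction gives $|\boldsymbol\theta|\le1$ and $|\langle\boldsymbol\theta\rangle|_*\le r$ at the start of each window, and the truncation is never met. From one window to the next, $|\langle\boldsymbol\theta\rangle|_*$ contracts by the factor $e^{-cs}$, up to an error tending to zero, and the disagreement tends to zero. Thus $\boldsymbol\theta\to0$ along the starting indices of the windows. Lemma 1, with durations in $[s,3s]$, extends the convergence to all indices. ∎
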